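# Don't Just Add Windows – Cross Them: Sharp Expressivity of Adaptive Basis Learning for PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Basis Learning (ABLE), introduced by Zhao and Aviles-Rivero, surrounds a Fourier multiplier with $M$ learned spatial windows. Their expressivity theorem states that the resulting operator class strictly contains the Fourier layer, but does not measure the gain. We determine it. For kernels on $\mathbb T^d$ with smoothness $s$ in position and $t\le s$ in displacement, the crossing layer with $L$ retained modes has worst-case Hilbert–Schmidt error of exact order
$$M^{-2s/d}+(M^2L)^{-\theta}+(ML)^{-t/d},\qquad \theta=\frac{st}{d(s+t)},$$
for all $M$ and $L$. For $M\le L$, the non-crossing layer has error of exact order $M^{-s/d}+(ML)^{-\theta}+(ML)^{-1/2}$. The lower bounds allow arbitrary measurable windows adapted to the target. In particular, crossing doubles the convergence exponent of optimal convolution-product expansions at a comparable number of FFTs. For smooth elliptic solution operators, a crossing layer is as accurate, up to a constant, as the best operator of rank $ML$, whenever $L$ grows at most polynomially in $M$.

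## 1 Introduction

Solution operators of partial differential equations in heterogeneous media are not translation invariant: the response to a source depends on where the source is placed. The spectral layer of the Fourier Neural Operator (FNO) (Li et al., 2021) is a convolution, so it cannot express this dependence, however many modes it retains.

Zhao and Aviles-Rivero (2026) address this with **Adaptive Basis Learning (ABLE)**. The input is multiplied by $M$ windows, filtered in the Fourier domain, and reassembled with the same windows. The *non-crossing* layer filters each component separately, while the *crossing* layer also mixes the components. Their Theorem 2 shows that ABLE strictly contains FNO, and their Theorem 3 shows that the maximal rank rises from $L$ to $ML$. These results do not say which operators become accessible, or whether the additional rank can be converted into accuracy. This leaves a quantitative question: *what accuracy do $M$ windows and $L$ modes buy?*

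We replace strict inclusion by matching upper and lower bounds. Our contributions are the following.

- We find the exact approximation order of the crossing layer, jointly in $M$ and $L$ and in every dimension (Theorem 1).
- We find the exact order of the non-crossing layer when $M\le L$, and for all $M,L$ when the kernels are smooth enough. Without truncation, the two layers converge as $M^{-2s/d}$ and $M^{-s/d}$.
- We show that the rank gained by a crossing layer is fully usable for variable-coefficient elliptic solution operators (Theorem 2).
- We identify a trace obstruction that limits non-crossing layers to the rate $(ML)^{-1/2}$, even for one analytic operator of rank one (Theorem 3).

## 2 Related Work

**Expressivity of Spectral Neural Operators.** Kovachki et al. (2021) prove universality and error bounds for FNO networks. Recent quantitative results include Chandramoorthy et al. (2026) and Cao et al. (2026). These concern whole networks with pointwise nonlinearities. Like Theorems 2 and 3 of Zhao and Aviles-Rivero (2026), our results concern the spectral layer itself. The appendix of that paper also estimates the approximation of functions of bounded variation. There, the windows and multipliers are chosen separately for each input–output pair. Here, one layer must serve all inputs.

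**Expansions of Spatially Varying Operators.** The closest quantitative result is that of Escande and Weiss (2017). For operators on the circle whose impulse response is $H^s$ in position, they show that convolution-product expansions $f\mapsto\sum_{m\le M}r_m*(w_mf)$ achieve Hilbert–Schmidt error $O(M^{-s})$. They also show that no such expansion does better on their class. Alger et al. (2019) develop adaptive expansions of this type for PDE operators. Dörfler and Torrésani (2010) and Gröchenig (2011) study the related approximation by sums of Gabor multipliers.

**Borrowed Techniques.** Generating $J$ shifts from two families of about $\sqrt J$ shifts is the baby-step giant-step device, used for matrix–vector products by Halevi and Shoup (2018). Producing a high frequency from a cluster of lower ones is superoscillation (Berry, 1994). Our limiting construction was suggested by Strassen's (1987) degeneration of matrix multiplication to a diagonal tensor. Lower bounds by counting sign patterns are due to Warren (1968), and Maiorov (1999) applied them to ridge functions.

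**Positioning of this work.** Convolution-product expansions reduce to a singular value decomposition of the impulse response. That reduction is unavailable with windows on both sides, and a fixed mode truncation adds a second difficulty. The ingredients introduced here are a sawtooth-warped Fourier basis that is optimal under every truncation, a sampling argument that controls arbitrary learned windows, and the trace obstruction.

## 3 Methodology

**Problem Statement and Preliminaries.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $e(y)=\exp(2\pi\mathrm i y)$ and $|k|=\max_i|k_i|$. We identify an operator on $L^2(\mathbb T^d)$ with its kernel. The Hilbert–Schmidt norm is $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$.

For an integer $K\ge1$, let $\mathcal P_K$ be the trigonometric polynomials with frequencies $|k|\le K$. The number of retained modes is
$$L=(2K+1)^d .$$
The untruncated case is denoted by $K=L=\infty$, with $\mathcal P_\infty=L^2(\mathbb T^d)$.

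A *window system* of size $M$ consists of measurable functions $w_1,\dots,w_M\ge0$ with $\sum_m w_m^2=1$. In the notation of Zhao and Aviles-Rivero, $w_m=\sqrt{p(\cdot,m)}$. The crossing class $\mathcal C_{M,K}$ consists of the kernels
$$S(x,z)=\sum_{m,m'=1}^M w_m(x)\,r_{mm'}(x-z)\,w_{m'}(z),\qquad r_{mm'}\in\mathcal P_K,\tag{1}$$
over all window systems. The non-crossing class $\mathcal D_{M,K}$ is the subclass with $r_{mm'}=0$ for $m\ne m'$.

Both classes are closed under scalar multiplication, increase with $M$ and $K$, and equal the FNO class when $M=1$. The range of (1) lies in the span of the functions $w_m(x)e(k\cdot x)$ with $|k|\le K$, so its rank is at most $ML$.

To describe the targets, expand a kernel in the orthonormal basis
$$\phi_{j,k}(x,z)=e\big(j\cdot x+k\cdot(x-z)\big),\qquad j,k\in\mathbb Z^d .$$
The index $k$ measures the detail of the impulse response, and $j$ measures its variation with position. Convolutions are exactly the kernels supported on $j=0$. Put $\mu(j,k)=\max(1,|j|^s,|k|^t)$ and
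$$\mathcal H^{s,t}=\Big\{T=\sum c_{j,k}\phi_{j,k}:\ \sum\mu(j,k)^2|c_{j,k}|^2\le1\Big\}.$$
For $t=s$ this is a ball of $H^s(\mathbb T^{2d})$ in an equivalent norm. For $t=0$ only smoothness in position is imposed. In that case, with $d=1$, a multiple of $\mathcal H^{s,0}$ contains the class of Escande and Weiss.

We measure expressivity by the worst-case errors
$$E_{\rm cr}(M,K)=\sup_{T\in\mathcal H^{s,t}}\ \inf_{S\in\mathcal C_{M,K}}\|T-S\|,\qquad E_{\rm nc}(M,K)=\sup_{T\in\mathcal H^{s,t}}\ \inf_{S\in\mathcal D_{M,K}}\|T-S\|.$$
Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $d,s,t$.

### 3.1 Sharp Expressivity of the ABLE Layer

Accuracy $\epsilon$ on $\mathcal H^{s,t}$ requires resolving the indices $|j|\le J\approx\epsilon^{-1/s}$ and $|k|\le N\approx\epsilon^{-1/t}$. Informally, a crossing layer then meets three bottlenecks:

- Its $M^2$ window products must cover $J^d$ spatial modes.
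- Its $M^2L$ multiplier entries must cover $(JN)^d$ coefficients.
- Its rank $ML$ must cover $N^d$ input frequencies.

The main theorem shows that learning the windows avoids none of these bottlenecks, and that there are no others.

**Theorem 1 (Sharp expressivity of ABLE).** *Let $0<t\le s$ and $\theta=\frac{st}{d(s+t)}$. The following hold for all integers $M,K\ge1$.*

1. *For the crossing layer,*
$$E_{\rm cr}(M,K)\asymp M^{-2s/d}+(M^2L)^{-\theta}+(ML)^{-t/d}.\tag{2}$$
*The upper bound is attained by a window system that does not depend on the target.*

2. *For the non-crossing layer,*
$$M^{-s/d}+\big(M(M+L)\big)^{-\theta}+(ML)^{-1/2}\ \lesssim\ E_{\rm nc}(M,K)\ \lesssim\ M^{-s/d}+(ML)^{-\theta}+(ML)^{-1/2}.\tag{3}$$
*The two sides have the same order if $M\le L$ or $\theta\ge\frac12$.*

3. *Without truncation, and now for $s>0$ and $0\le t\le s$,*
$$E_{\rm cr}(M,\infty)\asymp M^{-2s/d},\qquad E_{\rm nc}(M,\infty)\asymp M^{-s/d}.$$

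(Proof in Appendix A.5.)

Taking $M=1$ shows that the FNO error is bounded below uniformly in $K$, while both ABLE errors tend to zero as $M\to\infty$. The leading term of (2) depends on how the budget is divided:

| Regime | Bottleneck | Order of $E_{\rm cr}$ |
|---|---|---|
| $L\le M^{s/t-1}$ | rank | $(ML)^{-t/d}$ |
| $M^{s/t-1}\le L\le M^{2s/t}$ | multiplier entries | $(M^2L)^{-\theta}$ |
| $L\ge M^{2s/t}$ | window products | $M^{-2s/d}$ |

Part 3 has two further consequences. First, if the closure of $\mathcal D_{M',\infty}$ contains $\mathcal C_{M,\infty}$, then $M'\ge c_dM^2$. Second, a crossing layer uses $2M$ FFTs. On the class of Escande and Weiss it therefore reaches accuracy $\epsilon$ with $O(\epsilon^{-1/(2s)})$ FFTs, whereas convolution-product expansions need of order $\epsilon^{-1/s}$ terms, each with its own FFT. This saving concerns transforms. The mixing step still costs $M^2L$ multiplications.

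### 3.2 Warping the Basis: How Crossing Attains the Bound

Take $d=1$ and suppose the target occupies $|j|\le J$, $|k|\le nK$. One can split the frequencies into about $n$ blocks and apply baby-step giant-step to each. This uses about $n\sqrt J$ windows, whereas (2) requires that $O(n+\sqrt{Jn})$ suffice.

To make the blocks share their windows, we perturb the Fourier basis by a small sawtooth:
$$\psi_\alpha(x)=e\big(\alpha x+\delta\alpha\{Kx\}\big),\qquad\alpha\in\mathbb Z,\tag{4}$$
where $\{\cdot\}$ denotes the fractional part. With $h=x-z$ and $y=\{Kx\}-\{Kz\}$,
$$\psi_{j+\alpha}(x)\,e(\kappa h)\,\overline{\psi_\alpha(z)}=\psi_j(x)\,e\big((\alpha+\kappa)h\big)\,e(\delta\alpha y).\tag{5}$$

As $\alpha$ runs through $O(n)$ consecutive integers, the last factor supplies distinct exponentials in the bounded variable $y$. Their combinations approximate $e(\ell y)$ for all integers $|\ell|\le n$. Since $y\equiv Kh\pmod 1$, we have $e(\ell y)=e(\ell Kh)$, so one run of $\alpha$ reaches every block. Meanwhile $\psi_j(x)\to e(jx)$ as $\delta\to0$. Proposition 5 makes this precise.

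### 3.3 Rank Recovery for Elliptic Solution Operators

No ABLE layer can outperform the truncated singular value decomposition of rank $ML$. For smooth elliptic problems, the warped basis matches this benchmark.

**Theorem 2 (Optimal rank recovery).** *Let $a\in C^\infty(\mathbb T^d)$ be positive, let $G=(1-\nabla\cdot a\nabla)^{-1}$, and fix $\beta>0$. Whenever $L\le M^\beta$,*
$$\inf_{S\in\mathcal C_{M,K}}\|G-S\|_{\rm op}\ \asymp\ \inf_{\operatorname{rank}S\le ML}\|G-S\|_{\rm op}\ \asymp\ (ML)^{-2/d},$$
*with constants depending only on $a,d,\beta$. If $a$ is not constant, the distance from $G$ to the FNO class is bounded below uniformly in $K$.* (Proof in Appendix A.6.)

### 3.4 When the Windows Do Not Cross: A Trace Obstruction

The last term of (3) does not improve with smoothness. The reason is that a non-crossing kernel is symmetric at displacements of half a period: $S(x,x+\omega)=S(x+\omega,x)$ whenever $2\omega=0$ in $\mathbb T^d$. These displacements form a null set, but the rank bound turns the symmetry into a Hilbert–Schmidt error.

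**Theorem 3 (Saturation without crossing).** *Let $T_0(x,z)=\cos(2\pi x_1)$. Then $T_0\in\mathcal C_{4,1}$, whereas*
$$\|T_0-S\|\ge\tfrac12(ML+1)^{-1/2}\qquad\text{for every }S\in\mathcal D_{M,K},\ K<\infty .$$
(Proof in Appendix A.4.)

### 3.5 Real, Softmax and Input-Dependent Bases

Theorem 1 is unaffected by the following implementation choices.

**Real kernels.** For a real target, replacing $r_{mm'}$ by its real part does not increase the error. Conversely, approximants of $\operatorname{Re}T$ and $\operatorname{Im}T$ combine into one layer with $2M$ windows, each divided by $\sqrt2$. The real and complex rates therefore agree.

**Softmax-MLP windows.** Every measurable density $p$ is an almost everywhere limit of continuous positive densities. Their logarithms are uniform limits of MLPs in $x$. By dominated convergence, restricting to Softmax-MLP windows of unrestricted width leaves $E_{\rm cr}$ and $E_{\rm nc}$ unchanged.

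**Input-dependent windows.** Let $K<\infty$, and let the windows of a layer $\mathcal G$ depend on the input $f$, continuously in $L^2$ at $f=0$. Write $e_k(x)=e(k\cdot x)$. Then $\tau^{-1}\mathcal G(\tau e_k)\to S_0e_k$ as $\tau\to0$, where $S_0$ is the linear layer with windows frozen at $f=0$. Hence
$$\sum_k\ \sup_{0<\tau\le1}\tau^{-2}\|T(\tau e_k)-\mathcal G(\tau e_k)\|_{L^2}^2\ \ge\ \|T-S_0\|^2 .$$
For linear layers the left side is the squared Hilbert–Schmidt error. In this error measure, (2) and (3) thus hold for input-dependent windows as well.

## 4 Conclusion

The strict inclusion of FNO in ABLE has an exact quantitative form. A crossing layer is limited only by its number of window products, its number of multiplier entries, and its rank. A non-crossing layer needs quadratically more windows in the untruncated setting, and under truncation it meets an additional symmetry obstruction. Since a fixed warped basis attains (2), learning the windows of a crossing layer improves its worst-case error on these classes by at most a constant factor.

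## Appendix A. Theorem and proof

### Notations

Write $h=x-z$ and $\langle k\rangle=\max(1,|k|)$. The coordinate vectors are $\mathbf e_i$, and $\mathrm e$ is Euler's number. Constants $C_d$ depend only on $d$. For integers $J,N\ge1$, define the band
$$\mathcal B(J,N)=\operatorname{span}\{\phi_{j,k}:|j|\le J,\ |k|\le N\}.$$

### Roadmap of the proofs

Section A.1 removes the positivity and normalization constraints. Sections A.2 and A.3 approximate a band by crossing and non-crossing layers. Section A.4 proves the obstructions. Sections A.5 and A.6 deduce Theorems 1 and 2.

### A.1 From bounded functions to window systems

**Lemma 4.** *Let $u_1,\dots,u_n,v_1,\dots,v_n$ be bounded measurable complex functions, and let $u_0=1$.*

*(a) One window system of size $2n+2$ represents, in the form (1), all kernels $\sum_{i,i'=0}^nu_i(x)r_{ii'}(h)\overline{u_{i'}(z)}$ with $r_{ii'}\in\mathcal P_K$.*

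*(b) Every kernel $\sum_{i=1}^n\big(u_i(x)v_i(z)+v_i(x)u_i(z)\big)r_i(h)$ with $r_i\in\mathcal P_K$ belongs to $\mathcal D_{15n+1,K}$.*

*Proof.* Any finite family of bounded functions $g_l\ge0$ becomes a window system after multiplying by a small constant $c>0$ and appending $(1-c^2\sum_l g_l^2)^{1/2}$.

For (a), apply this to $1$, $\operatorname{Re}u_i+\sup|u_i|$ and $\operatorname{Im}u_i+\sup|u_i|$, for $1\le i\le n$. Their complex span contains every $u_i$ and $\overline{u_i}$.

For (b), each pair $u_i,v_i$ likewise lies in the span of five nonnegative functions $g_1,\dots,g_5$. The symmetric tensors over this span are spanned by the 15 tensors $g_l\otimes g_l$ and $(g_l+g_{l'})\otimes(g_l+g_{l'})$, $l<l'$. Apply the first observation to the resulting $15n$ functions. ∎

### A.2 Approximation of a band with crossing

For $T=\sum c_{j,k}\phi_{j,k}$, let $T^{\rm hi}$ be the part with $|j|+|k|>K$.

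**Proposition 5 (Warped basis).** *Let $J,n,K\ge1$ be integers with $J\le nK$, and let $\eta>0$. There is a window system of size at most $C_d(n+\sqrt{Jn})^d$ with the following property. Every $T\in\mathcal B(J,nK)$ has an approximant $S$ of the form (1), with these windows and truncation $K$, such that*
$$\|T-S\|\le C_d\,2^{-n}\|T^{\rm hi}\|+\eta\|T\|.$$

*Proof.* If $K<600$, write $\phi_{j,k}=e_{j+k}(x)\overline{e_k(z)}$ and apply Lemma 4(a) to the characters $e_\alpha$ with $|\alpha|\le1200n$. This represents $T$ exactly. From now on let $K\ge600$. Steps 1 and 2 are one-dimensional.

*Step 1: the index set.* Put $n_*=200n$ and $q=\lceil\sqrt{Jn_*}\rceil$. Since $J\le nK$ and $K\ge600$,
$$q+n_*\le n\big(\sqrt{200K}+201\big)\le nK .$$
Define the set of integers
$$A=\{\alpha:|\alpha|\le q+n_*\}\ \cup\ \{qb+i:\ b\in\mathbb Z,\ |b|\le J/q,\ 0\le i<n_*\}.$$
Because $n_*J/q\le\sqrt{Jn_*}$, we have $|A|\le C(n+\sqrt{Jn})$.

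Given an integer $j$ with $|j|\le J$, let $b$ be $j/q$ rounded toward zero. Put $\alpha_i=qb-j+i$ for $0\le i<n_*$. Then
$$|\alpha_0|\le\min(|j|,q),\qquad|\alpha_i|\le nK,\qquad\alpha_i\in A,\qquad j+\alpha_i\in A .$$
Take $0<\delta<1/(nK)$ and define $\psi_\alpha$ by (4). Identity (5) holds with $|y|<1$ and $y\equiv Kh\pmod1$.

*Step 2: one basis element.* If $|j|+|k|\le K$, use (5) with $\alpha=\alpha_0$ and $\kappa=k-\alpha_0$. Then $|\kappa|\le K$, and we obtain the kernel
$$\psi_j(x)\,e(kh)\,e(\delta\alpha_0y).\tag{6}$$
It converges uniformly to $\phi_{j,k}$ as $\delta\to0$.

For an arbitrary $|k|\le nK$, write $k-\alpha_i=K\ell_i+\kappa_i$ with integers $\ell_i$ and $0\le\kappa_i<K$. Then $|\ell_i|\le2n$. Since $e(K\ell_ih)=e(\ell_iy)$, identity (5) gives
$$\psi_{j+\alpha_i}(x)\,e(\kappa_ih)\,\overline{\psi_{\alpha_i}(z)}=\psi_j(x)\,e(kh)\,e(\lambda_iy),\qquad\lambda_i=\delta\alpha_i-\ell_i .$$
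The nodes satisfy $|\lambda_i|\le3n$. They are distinct, because $\lambda_i-\lambda_{i'}\equiv\delta(i-i')\pmod 1$ and $0<\delta|i-i'|<1$ for $i\ne i'$.

Let $\beta_i=\prod_{i'\ne i}\lambda_{i'}/(\lambda_{i'}-\lambda_i)$ be the Lagrange weights for evaluation at $0$. They do not depend on $y$. The $n_*$-th derivative of $\lambda\mapsto e(\lambda y)$ is bounded by $(2\pi)^{n_*}$. The Hermite–Genocchi form of the interpolation remainder, which is valid for complex-valued functions, yields
$$\Big|1-\sum_i\beta_ie(\lambda_iy)\Big|\le\frac{(2\pi)^{n_*}}{n_*!}\prod_i|\lambda_i|\le\Big(\frac{6\pi\mathrm e\,n}{n_*}\Big)^{n_*}\le2^{-n_*}.$$
Combining the kernels above with weights $\beta_i$ therefore gives
$$\psi_j(x)\,e(kh)\,\big(1+\rho(y)\big),\qquad|\rho(y)|\le2^{-n_*}.\tag{7}$$
The bound on $\rho$ is uniform in $\delta$.

*Step 3: tensor products.* In dimension $d$, apply Lemma 4(a) to the functions $\prod_{l=1}^d\psi_{\alpha^{(l)}}(x_l)$, with all $\alpha^{(l)}\in A$. This gives $2|A|^d+2$ windows.

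For an index $(j,k)$ of the band, define $S_{j,k}$ as a product over the coordinates. Use the kernels (6) if $|j|+|k|\le K$, and the kernels (7) otherwise. Each $S_{j,k}$ has the form (1) with these windows and truncation $K$. Moreover,
$$S_{j,k}=\phi_{j,k}+\phi_{j,k}\rho_{j,k}+o(1)\qquad\text{uniformly as }\delta\to0.$$
Here $\rho_{j,k}=0$ if $|j|+|k|\le K$. Otherwise
$$|\rho_{j,k}|\le(1+2^{-n_*})^d-1\le2^{d-n_*},$$
and $\rho_{j,k}$ is $1/K$-periodic in each of its $2d$ variables.

*Step 4: summing the errors.* Put $S=\sum c_{j,k}S_{j,k}$. The Fourier support of $\phi_{j,k}\rho_{j,k}$ lies in $(j+k,-k)+K\mathbb Z^{2d}$. These functions are therefore orthogonal for different residue classes of $(j,k)$ modulo $K$. Each class contains at most $(2n+1)^{2d}$ indices of the band. Cauchy–Schwarz within each class gives
$$\Big\|\sum c_{j,k}\phi_{j,k}\rho_{j,k}\Big\|\le(2n+1)^d\,2^{d-n_*}\|T^{\rm hi}\|\le C_d2^{-n}\|T^{\rm hi}\|.$$
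The band is finite-dimensional. Hence $\delta$ can be chosen, independently of $T$, so that the $o(1)$ terms contribute at most $\eta\|T\|$. ∎

### A.3 Approximation of a band without crossing

Let $\Omega=\{0,\frac12\}^d\subset\mathbb T^d$.

**Lemma 6.** *Let $g$ be bounded and measurable, let $N,K\ge1$, and let $\rho\in\mathcal P_N$ vanish on $\Omega$. Then $g(x)\rho(h)$ has the form in Lemma 4(b), with at most $C_d\lceil N/K\rceil^d$ pairs.*

*Proof.* The functions
$$\Delta_{k,i}(h)=e\big((k+\mathbf e_i)\cdot h\big)-e\big((k-\mathbf e_i)\cdot h\big),\qquad|k|\le N,\quad1\le i\le d,$$
vanish on $\Omega$. Modulo their span, $\rho$ is a combination of the $e(k\cdot h)$ with $k\in\{0,1\}^d$. These are the distinct characters of $\Omega$, so they are linearly independent there. Hence $\rho$ lies in the span of the $\Delta_{k,i}$.

For $b\in\mathbb Z^d$, the pair $u=g\,e_b$, $v=e_{-b}$ has symmetrized product
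$$Y_b(x,z)=g(x)e(b\cdot h)+g(z)e(-b\cdot h).$$
The terms containing $g(z)$ cancel in the identity
$$e(\kappa\cdot h)\,Y_{b+\mathbf e_i}-e\big((\kappa-\mathbf e_i)\cdot h\big)\,Y_b=g(x)\,\Delta_{b+\kappa,i}(h).$$
Write each $k$ with $|k|\le N$ as $b+\kappa$, where $b\in K\mathbb Z^d$ and $\kappa\in\{0,\dots,K-1\}^d$. Both multipliers in the identity belong to $\mathcal P_K$. At most $(2\lceil N/K\rceil+1)^d$ values of $b$ occur, and each needs $d+1$ pairs. ∎

**Proposition 7.** *Let $J,N,K,n\ge1$ be integers and let $T\in\mathcal B(J,N)$. Put $g_\omega(x)=T(x,x-\omega)$. If $M\ge C_d\big(J^d\lceil N/K\rceil^d+n^d\big)$, there is $S\in\mathcal D_{M,K}$ with*
$$\|T-S\|\le(2nK)^{-d/2}\sum_{\omega\in\Omega}\|g_\omega\|_{L^2}.$$

*Proof.* For $\omega\in\Omega$ and an integer $Q\ge1$, set
$$F_\omega^Q(h)=\prod_{i=1}^d\frac1{2Q}\sum_{l=-Q+1}^{Q}e\big(l(h_i-\omega_i)\big).$$
This polynomial belongs to $\mathcal P_Q$, equals $1$ at $\omega$, vanishes on $\Omega\setminus\{\omega\}$, and has $L^2$ norm $(2Q)^{-d/2}$.

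Define $S=T-\sum_\omega g_\omega(x)F_\omega^{nK}(h)$. The error bound is immediate. Writing $T=\sum_{|j|\le J}e_j(x)\rho_j(h)$ with $\rho_j\in\mathcal P_N$, we have
$$S=\sum_{|j|\le J}e_j(x)\Big[\rho_j-\sum_\omega\rho_j(\omega)F^1_\omega\Big](h)+\sum_\omega g_\omega(x)\big[F^1_\omega-F^{nK}_\omega\big](h).$$
Every bracket vanishes on $\Omega$. Those in the first sum belong to $\mathcal P_N$, and those in the second to $\mathcal P_{nK}$. Lemmas 6 and 4(b) give $S\in\mathcal D_{M,K}$. ∎

### A.4 Lower bounds against arbitrary windows

We use the following result of Warren (1968, Theorem 3). If $f_1,\dots,f_D$ are real polynomials of degree at most $r$ in $W$ real variables, and $D\ge W$, then $(\operatorname{sgn}f_1,\dots,\operatorname{sgn}f_D)$ takes at most $(4\mathrm e\,rD/W)^W$ values in $\{\pm1\}^D$.

The same bound holds under the convention $\operatorname{sgn}0=+1$. To see this, choose one point for each attained sign vector and add a sufficiently small positive constant to every $f_i$.

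**Proposition 8.** *Let $1\le J\le N$ be integers and let $1\le K\le\infty$. Let $(\mathcal S,\nu)$ be either $(\mathcal C_{M,K},M^2)$ or $(\mathcal D_{M,K},M)$. Suppose that $\operatorname{dist}(T,\mathcal S)\le\frac13\|T\|$ for all $T\in\mathcal B(J,N)$. Then*
$$N^d\le C_d\,ML\qquad\text{and}\qquad(JN)^d\le C_d\big(M^2+\nu\min(L,N^d)\big).\tag{8}$$

*Proof.* The operator $\sum_{|k|\le N}\phi_{0,k}$ is an orthogonal projection of rank $(2N+1)^d$. By the Eckart–Young theorem, its squared distance to operators of rank at most $ML$ is at least $(2N+1)^d-ML$. This proves the first inequality.

For the second, let
$$I=\{0,\dots,J-1\}^d\times\{0,\dots,N-1\}^d,\qquad D=|I|=(JN)^d .$$

*Step 1: two sparse grids.* Put $q=\lceil\sqrt{N/J}\rceil$, $P=J(q+1)$ and $Q=Jq$. Then
$$P,Q\le3\sqrt{JN},\qquad N\le\operatorname{lcm}(P,Q)=Jq(q+1)\le6N .$$
Let $X=(P^{-1}\mathbb Z/\mathbb Z)^d$ and $Z=(Q^{-1}\mathbb Z/\mathbb Z)^d$. Let $V=L^2(X\times Z)$ with the uniform probability measure.

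The functions $\phi_{j,k}$ with $(j,k)\in I$ restrict to distinct characters of $X\times Z$. Indeed, suppose two of them coincide, and let $(j',k')$ be the difference of their indices. Then $j'+k'\in P\mathbb Z^d$ and $k'\in Q\mathbb Z^d$. Since $J$ divides $P$ and $Q$, and $|j'|<J$, we get $j'=0$. Thus $k'\in\operatorname{lcm}(P,Q)\mathbb Z^d$, and $|k'|<N$ gives $k'=0$.

For a kernel $F$ and $u,v\in\mathbb T^d$, let $F^{u,v}\in V$ be the function $(x,z)\mapsto F(u+x,v+z)$. The functions $\phi_\iota^{u,v}$, $\iota\in I$, are orthonormal for every $u,v$. Also,
$$\|F\|^2=\iint\|F^{u,v}\|_V^2\,du\,dv.\tag{9}$$

*Step 2: finitely many parameters.* For $S\in\mathcal S$, fix everywhere-defined representatives of its windows and multipliers. The array $S^{u,v}$ involves $M(P^d+Q^d)$ real window values.

The differences $x-z$ with $x\in X$, $z\in Z$ lie in a subgroup $H$ of order at most $(6N)^d$. Each function $r_{mm'}(u-v+\cdot)$, restricted to $H$, lies in one fixed complex space of dimension at most $\min(L,|H|)$.

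Hence all arrays $S^{u,v}$ lie in the image $\mathcal V\subset V$ of one polynomial map $\Phi:\mathbb R^W\to V$ of degree at most 3, where
$$W\le2\cdot3^dM\sqrt D+2\cdot6^d\,\nu\min(L,N^d).\tag{10}$$
The set $\mathcal V$ does not depend on $S$, $u$ or $v$.

*Step 3: random signs.* Suppose that $D\ge100W$. Let $\xi$ be uniform on $\{\pm1\}^I$, and put $T_\xi=\sum_{\iota\in I}\xi_\iota\phi_\iota$.

Fix $u,v$ and define the real polynomials $f_\iota(\zeta)=\operatorname{Re}\langle\Phi(\zeta),\phi_\iota^{u,v}\rangle_V$. Bessel's inequality gives
$$\|T_\xi^{u,v}-\Phi(\zeta)\|_V^2\ge\sum_\iota\big(\xi_\iota-f_\iota(\zeta)\big)^2\ge\#\{\iota:\xi_\iota\ne\operatorname{sgn}f_\iota(\zeta)\}.$$
By Hoeffding's inequality, $\xi$ differs from a given sign vector in at most $D/4$ places with probability at most $\exp(-D/8)$. Put $\gamma=D/W\ge100$. Warren's bound and a union bound give
$$\mathbb P\big(\operatorname{dist}(T_\xi^{u,v},\mathcal V)^2<D/4\big)\le\big(12\mathrm e\,\gamma\exp(-\gamma/8)\big)^W<\tfrac12 .$$

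Thus $\mathbb E\operatorname{dist}(T_\xi^{u,v},\mathcal V)^2\ge D/8$ for every $u,v$. This distance is continuous in $(u,v)$, so we may integrate and select one $\xi$ with
$$\iint\operatorname{dist}(T_\xi^{u,v},\mathcal V)^2\,du\,dv\ge D/8 .$$
By (9), $\|T_\xi-S\|^2\ge D/8$ for every $S\in\mathcal S$. Since $\|T_\xi\|^2=D$, this contradicts the hypothesis.

Therefore $D<100W$. By (10), either $\sqrt D\le C_dM$ or $D\le C_d\,\nu\min(L,N^d)$. This proves (8). ∎

*Proof of Theorem 3.* Lemma 4(a), with $u_1=\cos(2\pi x_1)$, gives $T_0\in\mathcal C_{4,1}$.

Let $\omega=\mathbf e_1/2$ and define the unitary operator $Uf(x)=e(\frac12-x_1)f(x-\omega)$. For a rank-one kernel $F(x,z)=f(x)g(z)$,
$$\operatorname{tr}(UF)=\int e(-x_1)f(x)g(x+\omega)\,dx .$$
In particular, $\operatorname{tr}(UT_0)=\frac12$.

A kernel $S\in\mathcal D_{M,K}$ is a finite linear combination of kernels $w(x)e_k(x)\,w(z)e_{-k}(z)$. For each of them, the trace above equals
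$$e(-k\cdot\omega)\int e(-x_1)\,w(x)w(x+\omega)\,dx .$$
The substitution $x\mapsto x+\omega$ reverses the sign of the integrand, so the integral vanishes. Hence $\operatorname{tr}(US)=0$. Since $T_0-S$ has rank at most $ML+1$, Cauchy–Schwarz on its singular values gives
$$\tfrac12=\big|\operatorname{tr}\big(U(T_0-S)\big)\big|\le\sqrt{ML+1}\,\|T_0-S\|.\qquad∎$$

### A.5 Proof of Theorem 1

Let $t>0$. For $0<\epsilon\le1$, put $J=\lfloor\epsilon^{-1/s}\rfloor$ and $N=\lfloor\epsilon^{-1/t}\rfloor$. Then $1\le J\le N$ and
$$J^d\asymp\epsilon^{-d/s},\qquad N^d\asymp\epsilon^{-d/t},\qquad(JN)^d\asymp\epsilon^{-1/\theta}.\tag{11}$$
We have $\mu(j,k)\le1/\epsilon$ exactly when $|j|\le J$ and $|k|\le N$. This gives two facts.

- **(F1)** Each $T\in\mathcal H^{s,t}$ is within $\epsilon$ of its orthogonal projection $T_\epsilon$ onto $\mathcal B(J,N)$.
- **(F2)** The ball of radius $\epsilon$ in $\mathcal B(J,N)$ is contained in $\mathcal H^{s,t}$.

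In the upper bounds, $B\ge1$ is a large constant depending only on $d,s,t$. If the chosen $\epsilon$ exceeds $1$, the zero operator already has error at most $\epsilon$. We may therefore assume $\epsilon\le1$.

**Upper bound in (2).** Let $\epsilon$ be $B$ times the right side of (2), and let $n=\lceil N/K\rceil$. Then $J\le N\le nK$. Since $n\le1+N/K$ and $L\asymp K^d$,
$$(n+\sqrt{Jn})^d\lesssim J^{d/2}+\Big(\frac{(JN)^d}{L}\Big)^{1/2}+\frac{N^d}{L}\le\big(B^{-d/(2s)}+B^{-1/(2\theta)}+B^{-d/t}\big)M .$$
For large $B$, Proposition 5 thus uses at most $M$ windows. They do not depend on $T$.

If $|j|+|k|>K$, then $\mu(j,k)\ge(K/2)^t$ because $s\ge t$. Hence $\|T_\epsilon^{\rm hi}\|\le(K/2)^{-t}$. Apply Proposition 5 to $T_\epsilon$ with $\eta=\epsilon$. Together with (F1), this gives
$$\|T-S\|\le2\epsilon+C_d2^{-n}(K/2)^{-t}\lesssim\epsilon+(nK)^{-t}\lesssim\epsilon .$$

**Upper bound in (3).** Let $\epsilon=B\big(M^{-s/d}+(ML)^{-\theta}\big)$. Then
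$$J^d\lceil N/K\rceil^d\lesssim J^d+(JN)^d/L\le\big(B^{-d/s}+B^{-1/\theta}\big)M .$$
Also, $\epsilon\le1$ forces $M\ge B^{d/s}$. For large $B$, Proposition 7 therefore applies to $T_\epsilon$ with some integer $n\asymp M^{1/d}$. It gives
$$\|T-S\|\lesssim\epsilon+(ML)^{-1/2}\max_\omega\|g_\omega\|_{L^2}.$$
By Cauchy–Schwarz,
$$\|g_\omega\|_{L^2}^2=\sum_{|j|\le J}\Big|\sum_{|k|\le N}c_{j,k}e(k\cdot\omega)\Big|^2\le\sum_{|k|\le N}\langle k\rangle^{-2t}.$$
If $t>d/2$, the last sum is bounded. Otherwise $d\theta<t\le d/2$, and it is at most
$$\sum_{|k|\le N}\langle k\rangle^{-2d\theta}\lesssim N^{d(1-2\theta)}\le(ML)^{1-2\theta},$$
because $N^d\le\epsilon^{-1/\theta}\le ML$. In both cases $\|T-S\|\lesssim\epsilon+(ML)^{-1/2}$.

**Lower bounds in (2) and (3).** Let $E$ be the relevant worst-case error. Each claimed lower bound is at most $3$, so we may assume $E<\frac13$. Take any $\epsilon\in(3E,1]$. By (F2) and scaling, the hypothesis of Proposition 8 holds.

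For the crossing class, (8) gives
$$J^d\lesssim M^2,\qquad(JN)^d\lesssim M^2L,\qquad N^d\lesssim ML .$$
Using (11) and letting $\epsilon\downarrow3E$ proves the lower bound in (2).

For the non-crossing class, (8) gives
$$(JN)^d\lesssim M(M+L)\qquad\text{and}\qquad(JN)^d\lesssim M^2+MN^d .$$
Since $J\le N$, the second inequality implies $J^d\lesssim M$, whichever term on its right is larger. By (11), these yield the first two terms on the left of (3). The third follows from Theorem 3, because $T_0\in\mathcal H^{s,t}$.

**Part 3.** The conclusions $J^d\lesssim M^2$ and $J^d\lesssim M$ above remain valid when $K=\infty$. Since $\mathcal H^{s,s}\subset\mathcal H^{s,t}$, both lower bounds follow for all $0\le t\le s$.

For the upper bounds, fix $T\in\mathcal H^{s,0}$ and an integer $J\ge1$. For large $N$, depending on $T$, the projection $T'$ of $T$ onto $\mathcal B(J,N)$ is within $2J^{-s}$ of $T$.

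Apply Proposition 5 with $n=1$ and $K=J+N$, so that $(T')^{\rm hi}=0$. It approximates $T'$ arbitrarily well with $C_dJ^{d/2}$ crossing windows. Proposition 7, with $n=1$ and $K\to\infty$, does the same with $C_dJ^d$ non-crossing windows. In each case take the largest admissible $J$. If none exists, then $M\le C_d$ and the zero operator suffices. ∎

### A.6 Proof of Theorem 2

In this section, constants may depend on $a,d,\beta$.

*Step 1: matrix entries.* Write $Ge_k=\sum_jc_{j,k}e_{j+k}$. This agrees with our earlier notation, since $\phi_{j,k}$ maps $e_k$ to $e_{j+k}$ and annihilates the other modes.

By elliptic regularity, $A_y=1-\nabla\cdot a(\cdot+y)\nabla$ is an isomorphism $H^2\to L^2$, and it depends smoothly on $y$. Hence $G_y=A_y^{-1}$ is a smooth family of bounded operators $L^2\to H^2$. As $G_y$ is the conjugate of $G$ by a translation,
$$\langle G_ye_k,e_{j+k}\rangle=e(j\cdot y)\,c_{j,k}.$$
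Differentiating in $y$ gives $|c_{j,k}|\le C_r\langle j\rangle^{-r}\langle j+k\rangle^{-2}$ for every integer $r\ge0$. Since $\langle k\rangle\le2\langle j\rangle\langle j+k\rangle$, it follows that
$$|c_{j,k}|\le C_r\langle j\rangle^{-r}\langle k\rangle^{-2}\qquad\text{for every }r.\tag{12}$$

*Step 2: upper bound.* If $M$ is bounded, so is $L\le M^\beta$, and the zero operator suffices. Otherwise choose an integer $n\asymp M^{1/d}$ for which Proposition 5 with $J=n$ uses at most $M$ windows. Then $K\lesssim n^\beta$.

Let $T=\sum_{|j|\le n,\,|k|\le nK}c_{j,k}\phi_{j,k}$. For fixed $j$, an operator $e_k\mapsto b_ke_{j+k}$ has operator norm $\sup_k|b_k|$. Summing over $j$ and using (12) with $r>d$ gives
$$\|G-T\|_{\rm op}\le C(nK)^{-2}+C_rn^{d-r},\qquad\|T\|\le C(nK)^{d/2}.$$
Proposition 5, with $\eta=2^{-n}$, provides $S\in\mathcal C_{M,K}$ such that
$$\|T-S\|_{\rm op}\le\|T-S\|\le C2^{-n}(nK)^{d/2}.$$
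Take $r\ge d+2+2\beta$. Since $K\lesssim n^\beta$, every error term is $O((nK)^{-2})=O((ML)^{-2/d})$.

*Step 3: lower bounds.* On $\mathcal P_N$, $N\ge1$, the quadratic form of $G^{-1}$ is at most $CN^2\|f\|_{L^2}^2$. By the min–max principle, the $(ML+1)$-th singular value of $G$ is at least $c(ML)^{-2/d}$. This singular value is the operator-norm distance from $G$ to the operators of rank at most $ML$, a set that contains $\mathcal C_{M,K}$.

Finally, every convolution $S$ satisfies $\|G-S\|_{\rm op}\ge|c_{j,k}|$ whenever $j\ne0$. If all these entries vanished, then $G_y=G$ for all $y$, and $a$ would be constant. ∎

## Appendix B. Limitations

The crossing rate is determined for all $M$ and $L$. The non-crossing rate is not fully determined when $M\gg L$ and $\theta<\frac12$. There the two sides of (3) can differ, by a factor of at most $(1+M/L)^\theta$.

As in the definition of ABLE, we impose no bound on the multipliers. The interpolation weights in Proposition 5 can become very large as $\delta\to0$, so we make no claim about numerical stability or training. The doubled exponent in part 3 of Theorem 1 avoids this issue, because it uses only (6), where one may take $\delta=0$.

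All results concern one scalar spectral layer on the torus. They do not separate deep nonlinear ABLE networks from deep FNO networks.
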